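# Sharp Condition Number Limits for Solving Systems of Nonlinear Equations from Values at Machine Numbers

Claude

*Autonomous unpublished manuscript*

**Summary.** We determine how accurately $n\ge2$ nonlinear equations can be solved when the function is available only on a grid of mesh about $\varepsilon$, with a small relative error, and all other computation is exact. For relative errors $\varepsilon$, the classical limit $1/\varepsilon$ on the condition number cannot be passed if the grid is badly placed. For a randomly placed grid, componentwise errors and twice differentiable systems with a bounded Newton convergence factor, the sharp limit is $\varepsilon^{-(n+1)/2}$. We also find the sharp exponents for smoother systems and, in the twice differentiable case, for normwise errors.

## 1. Introduction

Suppose that we want the solution $z$ of

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T,\quad n\ge2, \tag{1.1}$$

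and that $F$ is given by a routine which accepts only machine vectors. In a region such as $[2,4]^n$ these vectors form a cubic grid. We therefore allow evaluations on a *grid*

$$\Gamma=hQ(\mathbb Z^n+u),\qquad \varepsilon\le h\le2\varepsilon,\quad Q\text{ orthogonal},\quad u\in[0,1)^n. \tag{1.2}$$

The computed values satisfy

$$\|fl(G(x))-G(x)\|\le\delta\|G(x)\| \tag{1.3}$$

for every *block* $G$ of $F$. For *componentwise errors* the blocks are $f_1,\dots,f_n$. For *normwise errors* the only block is $F$.

Both hypotheses occur in the analysis of Newton-like methods by Bus [3], in the proof of his Theorem 3.2 and in his formula (3.13). He guarantees working accuracy when a solvability number is less than one. That number is at least $3\varkappa\delta+Sr_0$, where $\varkappa$ is the condition number of the jacobian matrix $J$, $S$ is the convergence factor of Newton's method, and $r_0\ge\varepsilon\|x_0\|$. Thus both $\varkappa\delta$ and $S\varepsilon$ have to be small. We ask how far this can be relaxed if any method is allowed.

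Scale the equations so that their gradients have length about one. Let $\kappa$ bound the Lipschitz constant of $F^{-1}$, and let $\gamma\le1$ bound the derivatives of orders $2,\dots,p$. Then $\kappa$ and $\kappa\gamma$ play the roles of $\varkappa$ and $S$. We obtain the following results.

1. For $p=2$ and any grid we define a covering scale $\tau$. If $\tau$ and $\kappa\gamma\tau$ are small, a residual of order $\gamma\tau^2$ is attainable. For at least half of the translations of the grid, no method can guarantee a smaller order (Theorem 2.6).

2. For a random grid we find the corresponding scale $t_*$ explicitly (Theorem 3.4). For $p=2$, componentwise errors, $\kappa\ge4\sqrt n$, and small $t_*$ and $\kappa\gamma t_*$, the best error that can be guaranteed has order
$$\varepsilon\,(\kappa\delta)^{2/(n+1)}\,(\kappa\gamma\varepsilon)^{(n-1)/(n+1)}. \tag{1.4}$$
So only a weighted geometric mean of the two quantities in the solvability number has to be small.

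3. Fix $n$ and $p$, and let $\delta=\varepsilon\to0$ and $\kappa=\varepsilon^{-q}$ with $q>1$. On a random grid, with probability tending to one, an error $o(\varepsilon)$ is attainable if $q<q^*$, and no method can guarantee $O(\varepsilon)$ if $q>q^*$. The exponent $q^*$ is given below. On a badly placed grid no $q>1$ is possible (Section 4).

| Errors | Systems | $q^*$ |
|---|---|---|
| componentwise | $p\ge2$, $\kappa\gamma=1$ | $n-(n-1)/p$ |
| componentwise | $p\ge3$, $\gamma=1$ | $(pn-n+1)/(n+p-1)$ |
| normwise | $p=2$, $\kappa\gamma=1$; $J(z)$ has $m$ singular values of order $1$ and the others of order $1/\kappa$, $1\le m<n$ | $(n+m)/(2m)$ |

From a sufficiently close starting vector, and for $\delta=\varepsilon$, the upper bounds need only $O(\log\log(1/\varepsilon))$ evaluations.

These results concern the information that the routine supplies. Arithmetic outside the routine is exact and is not counted, and our method involves a search among grid points, so we make no claim about running time. As in [3], hypothesis (1.3) requires small function values to be computed accurately. A random grid describes the position of a typical problem. It is not something that a method can arrange for a given routine.

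The later analyses by Tisseur [13] and Kjelgaard Mikkelsen et al. [9] also require the product of a condition number and a relative error to be small. For linear systems, Rump [12] and Carson and Higham [4] pass the limit $1/\varepsilon$, but they use the matrix itself and form products in higher precision.

The closest work known to us concerns images. Hall and Raimondo [7] recover a random line from the colours of the points of a plane grid. The denominator $n+p-1$ appears in the estimation of boundaries from randomly located observations (Korostelev and Tsybakov [10]). Those problems have no condition number or relative error, and the observation points are not selected adaptively. The idea of seeking machine arguments with exceptionally favourable function values is due to Gal [5].

## 2. Analysis of the Attainable Accuracy

All norms are euclidean or subordinate to the euclidean norm. We write $B(x,t)$ for a closed ball, and $D$ is a closed ball of radius one. The letters $C$ and $c$ denote sufficiently large and sufficiently small positive constants, which may change from line to line. They depend only on $n$ and $p$, and for fixed $p$ both $C$ and $1/c$ are bounded by polynomials in $n$. We assume throughout that

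$$p\ge2,\qquad 0<\gamma\le1\le\kappa,\qquad \varepsilon\le\delta\le c,$$

and we put

$$w(t)=\gamma t^p/\delta. \tag{2.1}$$

**Definition 2.1.** A function $F\in C^p(D,\mathbb R^n)$ is *admissible* if it has a zero $z$ within distance $1/2$ of the centre of $D$ and, for all $x,y\in D$,

a) $1/2\le\|\nabla f_i(x)\|\le2$ for $i=1,\dots,n$;

b) $\|F^{(j)}(x)\|\le\gamma$ for $j=2,\dots,p$;

c) $\|F(x)-F(y)\|\ge\|x-y\|/\kappa$.

It is *strictly admissible* if this holds with distance $1/4$, with the bounds $3/4$ and $3/2$ in a), and with $\gamma/2$ and $\kappa/2$ in b) and c). Two systems are *indistinguishable* if one table of computed values on $\Gamma\cap D$ satisfies (1.3) for both.

We begin with the lower bound. Fix a smooth radial function $\chi$ with $0\le\chi\le1$, equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,1)$.

**Theorem 2.2.** *Let $F$ be strictly admissible, $0<t\le1/4$ and $\|b\|\le a\le c\min(\gamma t^p,t/\kappa)$. Then*

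$$F_b(x)=F(x)-\chi((x-z)/t)\,b \tag{2.2}$$

*is admissible, its zero is $F^{-1}(b)\in B(z,t/2)$, and*

$$\max(\|F(x)\|,\|F_b(x)\|)\ge\|b\|/2\qquad(x\in D). \tag{2.3}$$

*Suppose also that $\|G\|\ge2a/\delta$ on $\Gamma\cap B(z,t)$ for every block $G$ in which $b$ has a nonzero entry. Then $F$ and $F_b$ are indistinguishable.*

*Proof.* The $j$-th derivative of the perturbation has norm at most $Cat^{-j}$. This is at most $\min(1/4,1/\kappa)$ for $j=1$, and at most $\gamma/2$ for $2\le j\le p$. Hence $F_b$ satisfies a), b) and c).

For $\|x-z\|\ge t/2$ we have $\|F(x)\|\ge t/\kappa>2a$. So $\|F-b\|$ attains its minimum over $B(z,t/2)$ in the interior. The minimum is zero because $J$ is nonsingular. Since $F_b=F-b$ on this ball, we obtain the zero of $F_b$ and also (2.3).

Finally, take the exact values of $F$ as computed values. At a grid point where a block $G$ differs from the corresponding block $G_b$,

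$$\|G-G_b\|\le a\le\delta(2a/\delta-a)\le\delta\|G_b\|.\qquad\square$$

On the common table a method gives the same answer for both systems, however many evaluations it makes. For one of them its error is at least $\|F^{-1}(b)-z\|/2$. For a randomized method this holds with probability at least $1/2$.

Theorem 2.2 shows that grid points at which $G$ is small are needed. We now describe a method that finds and uses them.

Let $N=\binom{n+p-1}{n}$. Every finite set $X$ has a subset $Y$ of at most $N$ points such that

$$\max_X\|U\|\le N\max_Y\|U\| \tag{2.4}$$

for all polynomial maps $U$ of degree less than $p$. Indeed, take a basis $(q_i)$ of the restrictions to $X$ of the real polynomials of degree less than $p$. Choose points $y_j\in X$ which maximize $|\det(q_i(y_j))|$. By Cramer's rule, the associated Lagrange functions are bounded by one on $X$. We call $Y$ a *Fekete subset* of $X$. This classical device is the barycentric spanner of Awerbuch and Kleinberg [2].

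Suppose that $\|y-z\|\le t\le1/16$, and put $W=B(y,3t)$. Then

$$B(z,2t)\subset W\subset B(z,4t)\subset D.$$

A *fit* of a block $G$ is a polynomial map $P$ of degree less than $p$ such that $\|P^{(j)}(y)\|\le\gamma$ for $2\le j<p$, and

$$\|P(x)-fl(G(x))\|\le2\delta\|fl(G(x))\|+5\gamma t^p \tag{2.5}$$

at all points used so far for this block in the current step. The Taylor polynomial $T$ of degree $p-1$ of $G$ at $y$ satisfies

$$\|T-G\|\le\gamma(3t)^p/p!\le5\gamma t^p\quad\text{on }W.$$

Therefore $T$ is always a fit.

One step of the method treats each block as follows.

1. Put $w_0=\max(t,w(t))$, $X_0=\Gamma\cap W$ and $l=0$.
2. Evaluate $G$ on a Fekete subset of $X_l$, and choose a fit $P_l$.
3. If $w_l=w(t)$, stop. Otherwise put
$$w_{l+1}=\max(\sqrt\delta\,w_l,\,w(t)),\qquad X_{l+1}=\{x\in X_0:\|P_l(x)\|\le2w_{l+1}\},$$
increase $l$ by one and return to 2.

The last fits of the blocks together form a map $P_F$. The new iterate $\psi_t(y)$ is a point which minimizes $\|P_F\|$ over $W$. For $p=2$ the map $P_F$ is affine, and we have a Newton-like step in which both the matrix and the residual are fitted.

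The analysis needs one property of the grid.

**Definition 2.3.** The grid *resolves $F$ at scale $t$* if the following holds for every block $G$ and every $w\ge w(t)$. Whenever a polynomial map $U$ of degree less than $p$, with as many components as $G$, satisfies

a) $\|U^{(j)}(z)\|\le\gamma$ for $2\le j<p$,

b) $\|U\|\le\delta\max(t,w)$ on $\Gamma\cap B(z,2t)$,

c) $\|U(x)\|\le\delta w$ for those $x\in\Gamma\cap B(z,2t)$ with $\|G(x)\|\le w$,

it also satisfies

$$\|U(x)\|\le M\delta(w+\|G(x)\|)\qquad(x\in B(z,4t)). \tag{2.6}$$

Here $M$ is a fixed constant of type $C$, large enough for the proofs of Theorems 2.6 and 3.4.

Assume that the grid resolves $F$ at scale $t$. Put $A=60N\sqrt n$ and $C_1=AM+5$. Since $\delta\le c$, we have $C_1\sqrt\delta\le1/2$. We show by induction that

$$\|P_l-G\|\le C_1\delta(w_l+\|G\|)\quad\text{on }W. \tag{2.7}$$

Let $U=P_l-T$. Both polynomials are fits, so $\|U^{(j)}(z)\|\le6\gamma$ for $j\ge2$, and

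$$\|U(x)\|\le6\delta\|G(x)\|+10\gamma t^p \tag{2.8}$$

at all points used. On $W$ we have $\|G\|\le8\sqrt n\,t$. Thus (2.4) and (2.8) give

$$\|U\|\le A\delta w_0=A\delta\max(t,w_l)\quad\text{on }X_0.$$

If $l\ge1$, the induction hypothesis gives $\|P_{l-1}-G\|\le(w_l+\|G\|)/2$. Consequently

$$\{x\in X_0:\|G(x)\|\le w_l\}\subset X_l\subset\{x\in X_0:\|G(x)\|\le5w_l\}.$$

By (2.4) and (2.8) we then have $\|U\|\le40N\delta w_l$ on $X_l$. So for every $l\ge0$, the polynomial $U/A$ satisfies a), b) and c) with $w=w_l$. Now (2.7) follows from (2.6) and $\|T-G\|\le5\delta w_l$.

At the last level $\delta w_l=\gamma t^p$. Hence

$$\|P_F-F\|\le\sqrt n\,C_1\gamma t^p+\tfrac12\|F\|\quad\text{on }W. \tag{2.9}$$

We apply this at $z$ and at $\psi_t(y)$, and use $\|P_F(\psi_t(y))\|\le\|P_F(z)\|$. With $C_2=4\sqrt n\,C_1$ the result is

$$\|F(\psi_t(y))\|\le C_2\gamma t^p,\qquad \|\psi_t(y)-z\|\le C_2\kappa\gamma t^p. \tag{2.10}$$

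The complete method has as parameters an initial scale $r$ and a final scale $t\le r$. It is defined by

$$x_{k+1}=\psi_{t_k}(x_k),\qquad t_k=\max(t,\,2^{1-2^k}r),\qquad k=0,1,\dots, \tag{2.11}$$

and it ends after the first step with $t_k=t$.

**Theorem 2.4.** *Let $F$ be admissible and $0<t\le r\le c$.*

a) *Suppose that $\|x_0-z\|\le r$, that $\kappa\gamma r^{p-1}\le c$, and that the grid resolves $F$ at all the scales $t_k$. Then the last iterate $\hat x$ satisfies*

$$\|F(\hat x)\|\le C\gamma t^p,\qquad\|\hat x-z\|\le C\kappa\gamma t^p.$$

*The number of evaluations is at most*

$$C\Big(1+\frac{\log(\gamma t^p)}{\log\delta}\Big)\log\log\frac1t. \tag{2.12}$$

b) *Suppose only that the grid resolves $F$ at scale $t$. Then the zero $\hat z$ of any admissible system $\hat F$ indistinguishable from $F$ satisfies $\|\hat z-z\|\le C\kappa\gamma t^p$. Thus no starting vector is needed if all values may be used.*

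*Proof.* a) We may assume $C_2\kappa\gamma r^{p-1}\le1/2$. If $\|x_k-z\|\le t_k$ and $t_k>t$, then (2.10) gives

$$\|x_{k+1}-z\|\le t_k^2/(2r)\le t_{k+1}.$$

So (2.10) also applies to the last step. There are at most $C\log\log(1/t)$ steps. Each treats at most $n$ blocks, with at most $2+2\log(\gamma t^p)/\log\delta$ levels per block and $N$ evaluations per level.

b) Consider the step with $y=z$ on the common table. The Taylor polynomials of the blocks of $\hat F$ at $z$ may be chosen as fits at every level. Then (2.9) gives $\|\hat F(z)\|\le C\gamma t^p$, and we apply Definition 2.1 c) to $\hat F$. □

For $p=2$, which is the setting of [3], the two theorems meet on every grid.

**Definition 2.5.** Let $p=2$, let $J_G$ be the jacobian matrix of the block $G$ at $z$, and put

$$K_G(t)=\{v:\|v\|\le t,\ \|J_Gv\|\le w(t)\}.$$

The *covering scale* $\tau$ is the infimum of all $t$ such that, for every block $G$, every translate of $K_G(t)$ meets $\Gamma$.

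These sets are convex and symmetric, and $K_G(Lt)\supset L\,K_G(t)$ for $L\ge1$. A translation of the grid does not change $\tau$.

**Theorem 2.6.** *Let $p=2$, let $F$ be admissible, and suppose that $\max(1,\kappa\gamma)\,\tau\le c$. For either kind of error the following holds.*

a) *The grid resolves $F$ at every scale $t\in[9\tau,1/16]$. Hence Theorem 2.4, with $t=9\tau$, gives a residual at most $C\gamma\tau^2$ and an error at most $C\kappa\gamma\tau^2$.*

b) *If $F$ is strictly admissible, there is a system $F_b$ as in (2.2), with $\|b\|\ge c\gamma\tau^2$, which is indistinguishable from $F$ for at least half of the translations of the grid. For these translations no method can guarantee a residual below $\|b\|/2$.*

*Proof.* a) Let $G$, $w$ and the affine map $U$ be as in Definition 2.3. Put

$$K=\{v:\|v\|\le t,\ \|J_Gv\|\le w/2\}.$$

On $z+K$ we have $\|G\|\le w/2+\gamma t^2/2\le w$. So $\|U\|\le\delta w$ on the convex hull of $\Gamma\cap(z+K)$.

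Since $K\supset\frac12K_G(t)\supset4K_G(t/8)$, every translate of $K/4$ meets $\Gamma$. Let $\lambda$ be a linear functional, and let $v$ maximize it over $K$. The subset $z+\frac34v+\frac14K$ of $z+K$ contains a grid point $x$, and $\lambda(x-z)\ge\lambda(v)/2$. As $\lambda$ is arbitrary, the convex hull contains $z+K/2$.

It follows that $\|U(z)\|\le\delta w$, and that $\|U'v\|\le\delta w$ for $v\in K/2$. Therefore

$$\|U(x)\|\le\delta w\Big(1+2\max\Big(\frac{\|x-z\|}{t},\frac{2\|J_G(x-z)\|}{w}\Big)\Big).$$

On $B(z,4t)$ we have $\|J_G(x-z)\|\le\|G(x)\|+8\gamma t^2\le\|G(x)\|+w$. This proves (2.6).

b) We use an argument of Guruswami, Micciancio and Regev [6]. Put $t=\tau/4$ and $\Lambda=hQ\mathbb Z^n$. There are a block $G$ and a vector $v_0\notin\Lambda+K_G(2t)$. The set $\Lambda+K_G(t)$ is disjoint from its translate by $v_0$, so its density is at most $1/2$.

Thus at least half of the translations of the grid miss $z+K_G(t)$. For these,

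$$\|G\|\ge w(t)-\gamma t^2/2\ge w(t)/2\quad\text{on }\Gamma\cap B(z,t).$$

Apply Theorem 2.2 with $b$ supported on the block $G$ and $\|b\|=a=c\gamma t^2$. □

The set $K_G(9\tau)$ has volume at least $\varepsilon^n$ and lies in a slab of thickness $4w(9\tau)$. So $t=9\tau$ satisfies $t\ge c\varepsilon$ and $\gamma t^2\ge c\delta\varepsilon^n$. For $\delta=\varepsilon$ the count (2.12) is therefore at most $C\log\log(1/\varepsilon)$.

## 3. The Effect of a Random Position of the Grid

We now determine the relevant scale for a typical grid. In this section the errors are either componentwise, with any $p\ge2$, or normwise, with $p=2$.

**Definition 3.1.** The grid (1.2) is *random* if $h$, $Q$ and $u$ are independent, $\log h$ is uniform on $[\log\varepsilon,\log2\varepsilon]$, $Q$ has the Haar distribution, and $u$ is uniform on $[0,1)^n$.

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $J(z)$. Put

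$$V(t)=\begin{cases}t^{n-1}w(t)&\text{for componentwise errors},\\[1ex] \prod_{i=1}^n\min(t,\,w(t)/\sigma_i)&\text{for normwise errors},\end{cases} \tag{3.1}$$

and define $t_*$ by $V(t_*)=\varepsilon^n$. For componentwise errors this means

$$t_*=(\delta\varepsilon^n/\gamma)^{1/(n+p-1)}. \tag{3.2}$$

In both cases $t_*\ge\varepsilon$, and $V(Lt)\ge L^nV(t)$ for $L\ge1$. We write $\omega_d$ for the volume of the unit ball of $\mathbb R^d$, and recall that $(2/\sqrt d)^d\le\omega_d\le6$.

We need two lemmas, both of familiar type. The first uses the mean square method of Kendall [8]. Athreya [1] proves the analogue for random affine lattices.

**Lemma 3.2.** *A random grid misses a bounded measurable set $E$ of volume $|E|>0$ with probability at most $((2+\sqrt n)\varepsilon)^n/|E|$.*

*Proof.* Let $Z=h^n\,\#(\Gamma\cap E)$. As a periodic function of $u$, it has the Fourier coefficients $\hat1_E(Q\nu/h)$, $\nu\in\mathbb Z^n$. So $Z$ has mean $|E|$, and its variance is the expectation of

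$$\sum_{\nu\ne0}|\hat1_E(Q\nu/h)|^2.$$

The vector $\xi=Q\nu/h$ has density $(n\omega_n\|\xi\|^n\log2)^{-1}$ on the shell $\varepsilon\|\xi\|\le\|\nu\|\le2\varepsilon\|\xi\|$. The number of $\nu\ne0$ with $\|\nu\|\le R$ is zero for $R<1$, and at most $\omega_nR^n(1+\sqrt n/2)^n$ for $R\ge1$. Hence the sum of the densities is everywhere at most $((2+\sqrt n)\varepsilon)^n$.

By Plancherel's theorem the variance is at most $((2+\sqrt n)\varepsilon)^n|E|$. Chebyshev's inequality completes the proof. □

The second lemma is a sampling inequality (cf. Narcowich, Ward and Wendland [11]).

**Lemma 3.3.** *There is a constant $C_0\ge p$ with the following property. Let $d\le n$ and $B=B(0,Rt)\subset\mathbb R^d$, with $2\le R\le8$. For each multi-index $\alpha$ with $|\alpha|<p$, let $\|\xi_\alpha-t\alpha/p\|\le t/C_0$. Then every $v\in C^p(B)$ satisfies*

$$\max_B(|v|+t\|\nabla v\|)\le C_0\Big(\max_\alpha|v(\xi_\alpha)|+t^p\max_B\|v^{(p)}\|\Big).$$

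*Proof.* We may take $t=1$. For a polynomial $T$ of degree less than $p$, put $\mu=\max_B(|T|+\|\nabla T\|)$. Newton's formula, with forward differences of step $1/p$, reads

$$T(\xi)=\sum_{|\alpha|<p}\Delta^\alpha T(0)\prod_i\binom{p\xi_i}{\alpha_i}.$$

It has at most $N$ terms and gives $\mu\le C\max_\alpha|T(\alpha/p)|$. Also $|T(\alpha/p)|\le|T(\xi_\alpha)|+\mu/C_0$. If $C_0\ge2C$, we obtain $\mu\le2C\max_\alpha|T(\xi_\alpha)|$.

Apply this to the Taylor polynomial of $v$ at $0$. The remainder and its gradient are at most $e^8\max_B\|v^{(p)}\|$, so the result follows after enlarging $C_0$. □

**Theorem 3.4.** *Let $F$ be admissible and $L\ge2$. Let the errors be componentwise, or let them be normwise and $p=2$.*

a) *Let $t=CLt_*\le r\le c$. With probability at least $1-L^{-n}$, a random grid resolves $F$ at all the scales (2.11). The bounds of Theorem 2.4 then become $CL^p\gamma t_*^p$ for the residual and $CL^p\kappa\gamma t_*^p$ for the error.*

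b) *Let $F$ be strictly admissible, and let*

$$0<t\le c\min(t_*/L,1),\qquad\|b\|\le c\min(\gamma t^p,t/\kappa). \tag{3.3}$$

*For every $h$ and $Q$, the systems $F$ and $F_b$ are indistinguishable for all $u$ outside a set of measure at most $L^{-n}$.*

*Proof.* a) We show that the grid fails to resolve $F$ at a given scale $t\in[Ct_*,c]$ with probability at most $(Ct_*/t)^n$. This suffices, because the scales (2.11) satisfy $\sum_kt_k^{-n}\le3t^{-n}$.

*Normwise errors.* Let $\Pi(s)$ be the box centred at $0$ with half-widths $\min(s,w(s)/\sigma_i)$ along the right singular vectors of $J(z)$. Then

$$n^{-1/2}\Pi(s)\subset K_F(s)\subset\Pi(s). \tag{3.4}$$

Take $s=t/(9n^{3/2})\ge t_*$, and use coordinates in which $\Pi(s)=[-1,1]^n$. Consider the $n+1$ cubes of half-width $1/(4n)$ centred at $0$ and at the unit vectors. In the original coordinates each has volume

$$(2n)^{-n}V(s)\ge\big(\varepsilon s/(2nt_*)\big)^n.$$

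By Lemma 3.2 the grid meets all of them, except with probability $(Ct_*/t)^n$.

Subtract the grid point near $0$ from the other $n$. The resulting lattice vectors lie in $2\Pi(s)$. They are independent, since their matrix differs from the identity by at most $1/(2n)$ in each entry. Rounding coordinates with respect to these vectors shows that every translate of $n\Pi(s)$ meets $\Gamma$. By (3.4), $\tau\le n^{3/2}s=t/9$. The proof of Theorem 2.6 a), which does not use the bound on $\kappa\gamma\tau$, shows that the grid resolves $F$ at scale $t$.

*Componentwise errors.* Let $f=f_i$, and let $w$ and $U$ be as in Definition 2.3. Every point is within $\sqrt n\,\varepsilon\le t/C_0$ of the grid. So condition b) and Lemma 3.3, with $d=n$, give

$$|U|+t\|\nabla U\|\le C_0\delta\max(t,w)\quad\text{on }B(z,8t). \tag{3.5}$$

This proves (2.6) if $w\ge t$. We may therefore assume $w(t)\le w<t$, and then $\|\nabla U\|\le C_0\delta$.

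Choose orthogonal coordinates $(\xi,\eta)\in\mathbb R^{n-1}\times\mathbb R$ with origin $z$ and with the $\eta$-axis along $\nabla f(z)$. On $B(z,8t)$ we have $\partial_\eta f\ge1/4$ and $\|\nabla_\xi f\|\le1/16$. So over $\|\xi\|\le4t$ the equation $f=0$ defines a graph $\eta=g(\xi)$, with $g(0)=0$ and $\|\nabla g\|\le1/4$.

Differentiate $f(\xi,g(\xi))=0$ a total of $j\ge2$ times. Apart from $\partial_\eta f\cdot g^{(j)}$, every term contains a derivative of $f$ of order at least two, and only derivatives of $g$ of order less than $j$. By induction, $\|g^{(j)}\|\le C\gamma$ for $2\le j\le p$.

Put $v(\xi)=U(\xi,g(\xi))$. Each term of $v^{(p)}$ contains either $g^{(p)}$ or a derivative of $U$ of order at least two. Thus condition a) and (3.5) give $\|v^{(p)}\|\le C\gamma$. Moreover, $|\eta-g(\xi)|\le4|f(x)|$ for $x=(\xi,\eta)\in B(z,4t)$, so

$$|U(x)-v(\xi)|\le4C_0\delta|f(x)|. \tag{3.6}$$

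For each multi-index $\alpha$ in $n-1$ variables with $|\alpha|<p$, define

$$E_\alpha=\{(\xi,\eta):\|\xi-t\alpha/p\|\le t/C_0,\ |\eta-g(\xi)|\le w(t)/2\}.$$

These sets do not depend on $U$, $w$ or the grid. They lie in $B(z,2t)$, we have $|f|\le w(t)$ on them, and

$$|E_\alpha|=\omega_{n-1}C_0^{1-n}V(t)\ge(c\varepsilon t/t_*)^n.$$

By Lemma 3.2 the grid meets all of them, for all $i$, except with probability $(Ct_*/t)^n$.

In that event, condition c) and (3.6) give points $\xi_\alpha$ as in Lemma 3.3 with $|v(\xi_\alpha)|\le C\delta w$. That lemma, with $d=n-1$, yields

$$|v(\xi)|\le C(\delta w+\gamma t^p)\le C\delta w\qquad(\|\xi\|\le4t).$$

Together with (3.6), this proves (2.6).

b) Let $E$ be the set of all $x\in B(z,t)$ with $\|G(x)\|\le w(t)/2$ for some block $G$. By Theorem 2.2 it suffices that the grid misses $E$.

For componentwise errors, $f_i$ has derivative at least $1/4$ in the direction of $\nabla f_i(z)$ throughout $B(z,t)$. Hence $|E|\le4n\omega_{n-1}V(t)$. For normwise errors we have $E\subset z+K_F(t)$, so $|E|\le2^nV(t)$ by (3.4).

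The mean number of grid points in $E$, taken over $u$, is therefore

$$|E|/h^n\le(Ct/t_*)^n\le L^{-n}.\qquad\square$$

The two systems in b) are fixed before the grid is drawn, as is the system in a). In a) we have $t\ge\varepsilon$ and $\gamma t^p\ge c\delta\varepsilon^n$, so for $\delta=\varepsilon$ the count (2.12) is again at most $C\log\log(1/\varepsilon)$.

The componentwise lower bound does not depend on maliciously chosen errors. Suppose that each $f_i(x)$ is correctly rounded to a binary floating point number, with unit roundoff $\delta$ and no underflow. Put $a=\|b\|$. The computed values of $F$ and $F_b$ can differ only at points $x\in B(z,t)$ where some $f_i(x)$ is within $a$ of zero or of a midpoint between adjacent machine numbers.

Each interval $[2^j,2^{j+1}]$ contains $1/(2\delta)$ such midpoints. So the exceptional values in $[-1,1]$ form a set of length at most $C(a/\delta)\log(1/a)$. The proof of b) then goes through if $\gamma t^p$ is replaced by $\gamma t^p/\log(1/(\gamma t^p))$ in (3.3). Knowledge of the rounding rule therefore gains at most a logarithmic factor.

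## 4. Some Examples

Let $z$ be the centre of $D$, let $1\le m<n$, and suppose that $\beta=4\sqrt n/\kappa\le1$. Consider

$$f_i(x)=\begin{cases}x_i-z_i,&i\le m,\\ (x_1-z_1)+\beta(x_i-z_i),&i>m.\end{cases} \tag{4.1}$$

We have $\|J^{-1}\|\le2\sqrt n/\beta=\kappa/2$, so this system is strictly admissible for all $p$ and $\gamma$. Its jacobian matrix has $m$ singular values of order $1$ and $n-m$ of order $1/\kappa$. If $b$ is $a$ times the last unit vector, then

$$\|F^{-1}(b)-z\|=a/\beta\ge c\kappa a. \tag{4.2}$$

**Random grids.** By Theorem 3.4 and (4.2), with probability at least $1-L^{-n}$ no method can guarantee an error below

$$c\min(\kappa\gamma t^p,\,t),\qquad t=c\min(t_*/L,1). \tag{4.3}$$

If $t_*$ and $\kappa\gamma t_*^{p-1}$ are small and $L$ is fixed, this has the same order as the upper bound $CL^p\kappa\gamma t_*^p$. For $p=2$, substitution of (3.2) gives (1.4).

Now fix $n$ and $p$, and let $\delta=\varepsilon\to0$, $\kappa=\varepsilon^{-q}$ with $q>1$, and $L=\log(1/\varepsilon)$. In the normwise case of Section 1, $V(t)$ has order $t^{n+m}(\kappa\varepsilon)^{-m}$ for $\varepsilon\le t\le1$. As long as $t_*\le1$, the three cases give the following orders of magnitude.

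| Case | $t_*$ | $\kappa\gamma t_*^p$ |
|---|---|---|
| componentwise, $\kappa\gamma=1$ | $(\kappa\varepsilon^{n+1})^{1/(n+p-1)}$ | $(\kappa\varepsilon^{n+1})^{p/(n+p-1)}$ |
| componentwise, $\gamma=1$, $p\ge3$ | $\varepsilon^{(n+1)/(n+p-1)}$ | $\kappa\,\varepsilon^{p(n+1)/(n+p-1)}$ |
| normwise, $\kappa\gamma=1$, $p=2$ | $\varepsilon\kappa^{m/(n+m)}$ | $\varepsilon^2\kappa^{2m/(n+m)}$ |

The last column equals $\varepsilon$ exactly at the exponents $q^*$ stated in Section 1.

For $q<q^*$ the upper bound is $o(\varepsilon)$. The method (2.11) attains it from any starting vector within distance $r=c\min(1,(\kappa\gamma)^{-1/(p-1)})$ of $z$, since then $Lt_*=o(r)$. For $q>q^*$ the bound (4.3) exceeds $\varepsilon$ by a positive power of $1/\varepsilon$, also when $t_*>1$. This proves that the exponents are sharp.

**A badly placed grid.** Let $\delta=\varepsilon$, $\kappa\ge4\sqrt n/\varepsilon$ and $\gamma\ge1/\kappa$. Take (4.1) with $m=1$ and

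$$\Gamma=z+(\varepsilon/2,0,\dots,0)^T+\varepsilon\mathbb Z^n.$$

On $\Gamma\cap B(z,1/4)$ every component satisfies $|f_i|\ge\varepsilon/2-\beta/4\ge\varepsilon/4$. Apply Theorem 2.2 with $t=1/4$ and $a=c\min(\varepsilon^2,1/\kappa)$. For either kind of error and every $p$, no method can guarantee an error below

$$c\min(\kappa\varepsilon^2,1). \tag{4.4}$$

So a theorem that covers every position of the grid cannot improve the order of the restriction on the condition number in [3].

**An explicit well placed grid.** Let $n=p=2$, $\delta=\varepsilon$, $\gamma=1/\kappa$ and $C\le\kappa\le c\varepsilon^{-3}$. Let $\Gamma$ be any translate of $\varepsilon\mathbb Z^2$. Consider any admissible system with

$$J(z)=\begin{pmatrix}1&\theta\\1&\theta+\beta\end{pmatrix},\qquad\theta=\frac{\sqrt5-1}2,$$

for instance the affine one.

The Fibonacci numbers $u_j$ satisfy $|u_j\theta-u_{j-1}|=\theta^j$ and $u_j\le\theta^{-j}$. Choose $j$ such that $\theta^{-j}$ is within a factor two of $\kappa^{1/3}$. The lattice vectors $\varepsilon(-u_{j-1},u_j)^T$ and $\varepsilon(-u_j,u_{j+1})^T$ are independent, and both satisfy

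$$\|v\|\le C\varepsilon\kappa^{1/3},\qquad\|J(z)v\|\le C\varepsilon\kappa^{-1/3}.$$

Hence they lie in $K_F(C\varepsilon\kappa^{1/3})$, and so does the centred parallelogram that they span. Since $K_F\subset K_{f_i}$, we obtain $\tau\le C\varepsilon\kappa^{1/3}$ for both kinds of error. Theorem 2.6 gives an error at most

$$C\varepsilon^2\kappa^{2/3}.$$

This system can therefore be solved to working accuracy for $\kappa$ up to order $\varepsilon^{-3/2}$, wherever its solution lies relative to the grid. If $\theta$ is replaced by $0$, we return to the preceding example, where the limit has order $\varepsilon^{-1}$. The two systems have condition numbers of the same order and obey the same bound on the second derivative, so the quantities that enter the solvability number do not distinguish them. The covering scale does.
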